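# The global cost of Newton methods for variational inequalities with a bi-Lipschitz normal map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case number of function and Jacobian evaluations in the global phase of Newton-type methods when monotonicity is not assumed and the dimension is unrestricted. Let the normal map $E$ of a variational inequality have lower and upper Lipschitz constants $\nu$ and $L$, and let the Jacobian of the underlying mapping have Lipschitz constant $\Lambda$. Put $\kappa=L/\nu$ and $h=\Lambda\|E(x^0)\|/\nu^2$. Damped Newton steps halve the residual with $O(h)$ evaluations. We prove that every method, deterministic or randomized, needs $\Omega(h/\log^9h)$ evaluations on some problem with $\kappa=O(\log^3h)$. This holds in every dimension $n\ge Ch^2\log h$, for every closed convex feasible set and every starting point in its interior. It therefore covers nonlinear equations, complementarity problems and box constrained variational inequalities. For bounded $\kappa$ the linear bound can be beaten: we give a locally quadratically convergent method that halves the residual with $O(h^{1-1/(5120\kappa^2)})$ evaluations. For $\kappa\ge400$, no dimension-independent bound has an exponent below $1-8\kappa^{-1/3}$.

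**Key words.** variational inequalities – nonlinear equations – normal map – damped Newton method – smoothing Newton method – oracle complexity

## 1. Introduction

Let $X\subseteq\Re^n$ be nonempty, closed and convex, and let $F$ be continuously differentiable on an open set containing $X$. The variational inequality (VI) asks for $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X. \tag{1}$$

It is a system of equations when $X=\Re^n$, a nonlinear complementarity problem (NCP) when $X=\Re^n_+$, and a box constrained VI (BVI) when $X$ is a box. With $\Pi$ denoting the projection onto $X$, the solutions of (1) are the points $\Pi(x^*)$ for which $x^*$ is a zero of Robinson's normal map [16]

$$E(x):=F(\Pi(x))+x-\Pi(x). \tag{2}$$

Qi, Sun and Zhou [14] solve $E(x)=0$ for NCP and BVI by a smoothing Newton method that evaluates $F$ only on $X$. Their convergence theory rests on nonsingular Newton matrices, bounded level sets and a line search. It does not need monotonicity. It gives a quadratic rate near a regular solution, but no bound on the work needed to get there. They close by asking whether their updating rule for the smoothing parameter can be relaxed. This suggests a more basic question. If regularity is all that we know, how much can be gained by any change of updating rule, line search or search direction?

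We express regularity as follows.

**Assumption 1.** *There are positive constants $\nu,L,\Lambda$ such that*

*(i) $\nu\|x-x'\|\le\|E(x)-E(x')\|\le L\|x-x'\|$ for all $x,x'\in\Re^n$;*

*(ii) $\|F'(y)-F'(y')\|\le\Lambda\|y-y'\|$ for all $y,y'\in X$.*

The two scale-free parameters of the problem are the condition number $\kappa=L/\nu$ and the Kantorovich number $h=h(x^0)$ of the starting point, where

$$h(x):=\Lambda\|E(x)\|/\nu^2 .$$

Newton's method converges quadratically once $h(x)$ is below an absolute constant.

For smooth equations, damped and modified Newton methods reach that region in $O(h)$ steps; see Nesterov [11] and Polyak and Tremba [13]. Newton methods for normal maps go back to Robinson [17] and Ralph [15]. Faster methods use more structure. For strongly monotone problems, with $\nu$ replaced by the modulus of monotonicity, the exponent of $h$ drops to $2/3$ or below [8,12]. For strongly convex minimization the optimal exponent is $2/7$ [2]. See [20] for recent higher-order bounds for monotone VIs, and [5] for a polynomial smoothing Newton method for symmetric cone programs. Lower bounds for these subclasses cannot show that $O(h)$ is optimal, and the exponential lower bounds of [6] concern problems without regularity. A related optimality result, for first-order methods under the Polyak–Łojasiewicz inequality, is in [19]. We know of no earlier lower bound that is nearly linear in $h$.

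We prove the following under Assumption 1, with no restriction on the dimension.

* The $O(h)$ bound is optimal up to logarithmic factors. Every method needs $\Omega(h/\log^9h)$ evaluations to halve the residual on some problem with $\kappa=O(\log^3h)$, even if an evaluation returns all derivatives of $F$.
* For bounded $\kappa$ the $O(h)$ bound is not optimal. A Newton method with recursive extrapolation needs only $O(h^{1-1/(5120\kappa^2)})$ evaluations.
* The gain from a bounded condition number is limited. For $\kappa\ge400$ the exponent is at least $1-8\kappa^{-1/3}$. In particular, there is no dimension-independent bound that is polynomial in $\kappa$ and $\log h$.

The lower bound starts from the cyclic shift, on which Krylov methods stagnate [9]. That example is useless here, since one Jacobian reveals the whole shift. We need a map that acts as a shift on large coordinates and as the identity on small ones. It is obtained by composing many planar maps. The difficulty is that distortion normally multiplies under composition. Our main device is an explicit planar map for which the distortion of the composite does not depend on the number of factors. The hiding of coordinates by a random rotation follows [10,4].

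Section 2 collects the basic Newton estimates. Sections 3 and 4 construct the hard problems, and Section 5 proves the lower bound. The new method is stated and analyzed in Section 6. Section 7 combines the bounds, and Section 8 lists what remains open. Two derivative estimates are proved in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\log$ is the natural logarithm. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Some preliminaries

By invariance of domain, Assumption 1(i) makes $E$ a homeomorphism of $\Re^n$, so (1) has exactly one solution.

Part (i) holds in the main case treated in [14], that of a uniform $P$-function $F$ on a box, provided $F$ is Lipschitz. To see this, let $y=\Pi(x)$ and $y'=\Pi(x')$. Each coordinate of $y-y'$ has a nonnegative product with the same coordinate of $(x-y)-(x'-y')$. The uniform $P$-property, with modulus $\nu_0$, then gives $\nu_0\|y-y'\|\le\|E(x)-E(x')\|$. The two bounds in (i) follow from (2).

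An *evaluation* returns $F(y)$ and $F'(y)$ at a chosen $y\in X$. One evaluation at $\Pi(x)$ determines $E(x)$. A *method* is given $n,X,x^0,\nu,L,\Lambda$. It chooses evaluation points adaptively, possibly at random, and returns a point $x$. It *succeeds* if

$$\|E(x)\|\le\tfrac12\|E(x^0)\|. \tag{3}$$

Only evaluations are counted. Let $T(h,\kappa)$ be the least number of evaluations with which some method succeeds, with probability at least $1/2$, on every problem of every dimension that satisfies Assumption 1 with $L/\nu\le\kappa$ and $h(x^0)\le h$.

For $x\in\Re^n$ and $y=\Pi(x)$, the linearized normal map is

$$E_x(x'):=F(y)+F'(y)(\Pi(x')-y)+x'-\Pi(x').$$

The next lemma and proposition are standard in substance [13,15,17].

**Lemma 1.** *Suppose that Assumption 1 holds and $\|d\|\le\nu^2/(2\Lambda)$. Then there is a point $x^+$ with*

$$E_x(x^+)=E(x)+d,\qquad\|x^+-x\|\le2\|d\|/\nu, \tag{4}$$

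*and every such point satisfies $\|E(x^+)-E(x)-d\|\le2\Lambda\|d\|^2/\nu^2$.*

*Proof.* On the ball $\|x'-x\|\le2\|d\|/\nu$ we have

$$\|E(x')-E_x(x')\|\le\tfrac{\Lambda}{2}\|x'-x\|^2\le2\Lambda\|d\|^2/\nu^2\le\|d\|.$$

Hence $x'\mapsto E^{-1}\big(E(x)+d+E(x')-E_x(x')\big)$ maps the ball continuously into itself. A fixed point satisfies (4). The displayed inequality gives the error bound. □

We call $x^+$ a *Newton point* for $(x,d)$. For $X=\Re^n$ it is $x+F'(x)^{-1}d$. In general it solves an affine VI, which needs no further evaluations.

**Proposition 1.** *$T(h,\kappa)\le4h+2$ for every $\kappa$.*

*Proof.* Write $h_k=h(x^k)$, and let $x^{k+1}$ be a Newton point for $d=-\min\{1,1/(4h_k)\}E(x^k)$. By Lemma 1, $h_{k+1}\le h_k-1/8$ if $h_k\ge1/4$, and $h_{k+1}\le2h_k^2\le h_k/2$ otherwise. So (3) holds after at most $\lceil4h\rceil+1$ steps. □

*Remark 1.* For $X=\Re^n$ the algorithm of [14] has almost the same cost. With any of the three smoothing functions used there, it works with $H(u,x)=(u,F(x))$. Its direction solves $H(z)+H'(z)\Delta z=\beta(z)(\bar u,0)$, where $\beta(z)\le\gamma\|H(z)\|$ and $\zeta:=1-\gamma\|\bar u\|>0$. Suppose that $\|\bar u\|\le\|F(x^0)\|$ and $h\ge2$. At every iterate,

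$$\|H(z+s\Delta z)\|\le(1-\zeta s+hs^2)\|H(z)\|,\qquad 0\le s\le1.$$

For $s\le\zeta/(4h)$ this gives $\|H(z+s\Delta z)\|^2\le(1-\zeta s)\|H(z)\|^2$, so the Armijo test of [14] accepts $s$. Thus (3) holds after $O(h)$ iterations and $O(h\log h)$ evaluations, with constants depending on the parameters of the algorithm.

## 3. A planar map

Fix an even $C^\infty$ probability density $\rho$ supported in $[-\frac14,\frac14]$, and put

$$\omega(t):=\int\max\{\tfrac12,|t-s|\}\rho(s)\,ds .$$

Then $\omega=\frac12$ on $[-\frac14,\frac14]$, $|\omega'|\le1$, $|\omega''|\le C$, and

$$\max\{\tfrac12,|t|\}\le\omega(t)\le\tfrac12+|t|.$$

Let $\alpha\in(0,1]$. For $(a,b)\in\Re^2$ define

$$N:=\omega(a)+\omega(b),\qquad M:=N^{1-\alpha},\qquad U:=\frac{(a+b)M}{2},\qquad S:=\frac{a-b}{2M},$$

and

$$c:=U-S,\qquad c':=U+S. \tag{5}$$

Note that $\max\{1,|a|+|b|\}\le N\le1+|a|+|b|$.

**Lemma 2.** *The relations (5) define a $C^\infty$ diffeomorphism $\Gamma:(c,a)\mapsto(c',b)$ of $\Re^2$ with the following properties.*

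*(i) $c'^2+b^2=c^2+a^2$.*

*(ii) If $|c|,|a|\le\frac14$, then $\Gamma(c,a)=(a,c)$.*

*(iii) $|c'-c|\le(1+|a|+|b|)^\alpha$.*

*(iv) Whenever $(dc',db)=\Gamma'(c,a)(dc,da)$,*

$$(dc')^2+\frac{\alpha^2}{2}(db)^2\le(dc)^2+\frac8\alpha(da)^2, \tag{6}$$

$$(dc)^2+\frac{\alpha^2}{2}(da)^2\le(dc')^2+\frac8\alpha(db)^2. \tag{7}$$

*Proof.* Let $\mu=\log M$. Its partial derivatives satisfy $|\mu_a|,|\mu_b|\le(1-\alpha)/N$. Differentiation gives

$$2\,dU=M(A_1\,da+A_2\,db),\qquad2\,dS=M^{-1}(B_1\,da-B_2\,db), \tag{8}$$

where

$$A_1=1+(a+b)\mu_a,\quad A_2=1+(a+b)\mu_b,\quad B_1=1-(a-b)\mu_a,\quad B_2=1+(a-b)\mu_b .$$

Since $|a\pm b|\le N$, all four coefficients lie in $[\alpha,2]$. As $M\ge1$,

$$\frac{\partial c}{\partial b}=\frac{MA_2+B_2/M}{2}\ge\frac\alpha2,\qquad\frac{\partial c'}{\partial a}=\frac{MA_1+B_1/M}{2}\ge\frac\alpha2 .$$

Thus $(a,b)\mapsto(c,a)$ and $(a,b)\mapsto(c',b)$ are diffeomorphisms of $\Re^2$. The map $\Gamma$ is the second composed with the inverse of the first.

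Part (i) is the identity $c'^2-c^2=4US=a^2-b^2$. If $|a|,|b|\le\frac14$, then $M=1$, so $c=b$ and $c'=a$. This proves (ii). Part (iii) follows from $|c'-c|=|a-b|/M\le N^\alpha$.

For (iv), the factors $M$ and $M^{-1}$ in (8) cancel:

$$(dc')^2-(dc)^2=4\,dU\,dS=A_1B_1(da)^2+(A_2B_1-A_1B_2)\,da\,db-A_2B_2(db)^2 .$$

Bound the middle term by

$$\frac{(A_2B_1-A_1B_2)^2}{2A_2B_2}(da)^2+\frac{A_2B_2}{2}(db)^2.$$

This gives

$$(dc')^2-(dc)^2\le\Big(\frac{A_2B_1^2}{2B_2}+\frac{A_1^2B_2}{2A_2}\Big)(da)^2-\frac{A_2B_2}{2}(db)^2\le\frac8\alpha(da)^2-\frac{\alpha^2}{2}(db)^2 ,$$

which is (6). Inequality (7) follows in the same way from

$$(dc)^2-(dc')^2=(A_2\,db+A_1\,da)(B_2\,db-B_1\,da).$$

□

Inequalities (6) and (7) are dissipation inequalities in the sense of Willems [18]. The coefficients of $(dc)^2$ and $(dc')^2$ are exactly one, so these terms telescope along a chain.

## 4. Chains of planar maps

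For $m\ge0$ define $f_m:\Re^{m+1}\to\Re^{m+1}$ as follows. Given $x$, put $c_m:=x_{m+1}$, compute

$$(c_{k-1},b_k):=\Gamma(c_k,x_k),\qquad k=m,m-1,\dots,1,$$

and set $f_m(x):=(c_0,b_1,\dots,b_m)$. In particular, $f_0$ is the identity on $\Re$. Let

$$K:=4\alpha^{-3/2}.$$

**Proposition 2.** *The map $f_m$ is a $C^\infty$ diffeomorphism, and the following hold.*

*(i) $\|f_m(x)\|=\|x\|$.*

*(ii) Both $f_m$ and $f_m^{-1}$ are Lipschitz with constant $K$.*

*(iii) If $0\le k\le m$ and $|x_j|\le\frac14$ for all $j>k$, then*

$$f_m(x)=\big(f_k(x_1,\dots,x_{k+1}),x_{k+2},\dots,x_{m+1}\big).$$

*(iv) The first component of $f_m(x)$ is at most $|x_{m+1}|+m(1+2\|x\|)^\alpha$.*

*Proof.* Running the recursion backwards with $\Gamma^{-1}$ gives a smooth inverse. Summing Lemma 2(i) over the chain gives (i). Summing (6) gives

$$(dc_0)^2+\frac{\alpha^2}{2}\sum_{k=1}^m(db_k)^2\le(dx_{m+1})^2+\frac8\alpha\sum_{k=1}^m(dx_k)^2 .$$

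Hence $\|f_m'(x)\|^2\le16\alpha^{-3}$. Summing (7) gives the same bound for the inverse, which proves (ii).

Under the hypothesis of (iii), Lemma 2(ii) gives $c_{j-1}=x_j$ and $b_j=x_{j+1}$ successively for $j=m,\dots,k+1$. Thus $c_k=x_{k+1}$, and the remaining steps compute $f_k$.

Finally, $|x_k|,|b_k|\le\|x\|$ by (i), so (iv) follows by summing Lemma 2(iii). □

The second derivative is also bounded independently of $m$. The proof is in Appendix A.

**Proposition 3.** *$\|f_m''(x)\|\le C\alpha^{-11/2}$ for all $m$ and $x$.*

Next we embed the chain in $\Re^n$ and make it the identity far from the origin. Let $v_1,\dots,v_{m+1}\in\Re^n$ be orthonormal. For $0\le k\le m$ put $V_k=(v_1,\dots,v_{k+1})$ and

$$g_k(x):=x+V_k\big(f_k(V_k^Tx)-V_k^Tx\big).$$

This map acts as $f_k$ on the range of $V_k$ and as the identity on its orthogonal complement. It preserves the norm and inherits the bounds of Propositions 2(ii) and 3.

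Fix a smooth function $\chi:[0,\infty)\to(0,1]$ such that

$$\chi=1\text{ on }[0,2],\qquad\chi(t)\le9/t^2,\qquad|t\chi'(t)|\le2\chi(t),\qquad|t^2\chi''(t)|\le C\chi(t).$$

For example, let $\log\chi(e^s)$ be the convolution of $\rho$ with the concave function $\min\{0,2\log3-2s\}$. For $R\ge1$ define

$$\lambda(x):=\chi(\|x\|/R),\qquad z(x):=\lambda(x)x,\qquad\Phi_k(x):=\frac{g_k(z(x))}{\lambda(x)} .$$

Then $\|z(x)\|\le3R$ for all $x$, and $z(x)=x$ when $\|x\|\le2R$.

**Proposition 4.** *The map $\Phi_k$ is a norm-preserving $C^\infty$ diffeomorphism of $\Re^n$, and $\Phi_k(x)=x$ for $\|x\|\ge36R^2$. Both $\Phi_k$ and $\Phi_k^{-1}$ are Lipschitz with constant $5K$, and $\|\Phi_k''\|\le C\alpha^{-11/2}$.*

The proof is also in Appendix A.

## 5. The lower bound

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\alpha\in(0,1]$, $h\ge C_0\alpha^{-17/2}$ and $n\ge C_0h^2\log(2h)$. Let $X\subseteq\Re^n$ be closed and convex, and let $x^0\in\operatorname{int}X$. Then there is a family of $C^\infty$ maps $F:\Re^n\to\Re^n$ that satisfy Assumption 1 with common constants, and*

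$$L/\nu=400\alpha^{-3},\qquad h(x^0)\le h,$$

*such that every method using fewer than*

$$\frac{\alpha^{17/2}\,h^{1-\alpha}}{16\,C_0} \tag{9}$$

*evaluations succeeds with probability less than $1/2$ on some member of the family. This remains true if an evaluation may be made at any point of $\Re^n$ and returns all derivatives of $F$ there.*

*Proof.* Put $R:=\alpha^{17/2}h/C_0\in[1,h]$, and let $m$ be the largest integer below $R^{1-\alpha}/16$. The number (9) is at most $R^{1-\alpha}/16$, so it suffices to treat methods that make exactly $m$ evaluations.

*The family.* Choose $\tau>0$ so that the closed ball with centre $x^0$ and radius $36R^2\tau$ lies in $\operatorname{int}X$. For an orthonormal frame $v_1,\dots,v_{m+1}$ and $0\le k\le m$, define

$$F_k(y):=\tau\,\Phi_k\big((y-x^0)/\tau\big)-\tau Rv_1 .$$

Note that $F_k$ depends only on $v_1,\dots,v_{k+1}$. The family consists of the maps $F=F_m$.

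Outside the ball, $F(y)=y-x^0-\tau Rv_1$. If $x\notin X$, both $x$ and $\Pi(x)$ lie outside the ball, and (2) gives $E(x)=F(x)$. The same identity is trivial for $x\in X$. By Proposition 4, Assumption 1 holds with

$$\nu=\frac1{5K},\qquad L=5K,\qquad\Lambda=\frac{C\alpha^{-11/2}}{\tau}.$$

So $L/\nu=400\alpha^{-3}$. Since $\|E(x^0)\|=\tau R$, we have $h(x^0)=400\,C\alpha^{-17/2}R\le h$ when $C_0$ is large enough. After a translation and a scaling, we may assume that $x^0=0$ and $\tau=1$.

*A simulated run.* Draw the frame uniformly at random, and fix the random choices of the method. Run the method, but answer its $i$th evaluation, at the point $y^i$, with $F_{i-1}$ in place of $F$. Let $y^{m+1}$ be its output.

For each $i\le m+1$, the point $y^i$ depends only on $v_1,\dots,v_{i-1}$. Given these vectors, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. We use the standard bound [3] that a uniform unit vector in $\Re^d$ has inner product at least $\varepsilon$ with a fixed unit vector with probability at most $e^{-d\varepsilon^2/2}$. Since $\|z(y^i)\|\le3R$, the event

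$$|v_j^Tz(y^i)|<\tfrac14\qquad\text{for all }1\le i\le j\le m+1 \tag{10}$$

fails with probability at most

$$2(m+1)^2\exp\Big(-\frac{n-m}{288R^2}\Big).$$

This is less than $1/2$ when $C_0$ is large enough, because $m\le R\le h$.

*The true run.* Suppose that (10) holds. By Proposition 2(iii), $F$ and $F_{i-1}$ coincide in a neighbourhood of $y^i$. By induction on $i$, the run on $F$ is therefore the simulated run.

Suppose that its output $x=y^{m+1}$ satisfies (3), that is, $\|\Phi_m(x)-Rv_1\|\le R/2$. Then $v_1^T\Phi_m(x)\ge R/2$. Since $\Phi_m$ preserves the norm, $\|x\|\le3R/2$, and so $z(x)=x$. Proposition 2(iv) and (10) now give

$$v_1^T\Phi_m(x)\le\tfrac14+m(1+3R)^\alpha\le\tfrac14+4mR^\alpha<\tfrac14+\tfrac R4\le\tfrac R2,$$

a contradiction. So the method fails whenever (10) holds.

Averaged over the frame and the random choices of the method, the success probability is less than $1/2$. It is then less than $1/2$ for some fixed frame. □

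*Remark 2.* The dimension has to grow with the lower bound. The zero of $E$ lies within $\|E(x^0)\|/\nu$ of $x^0$. Searching an $\|E(x^0)\|/(2L)$-net of that ball achieves (3) with at most $1+(1+4\kappa)^n$ evaluations, whatever $h$ is.

## 6. A Newton method with extrapolation

Under Assumption 1(i), the preimage under $E$ of a segment is a Lipschitz curve. Such a curve is nearly straight at most locations and scales, a principle familiar from Jones [7]. We exploit this by applying a secant predictor [1] recursively at all scales. Put

$$\eta:=\frac1{16},\qquad t_0:=\frac{\nu^2}{32\Lambda}.$$

The following procedure takes a point $x$, an evaluation at $\Pi(x)$, a vector $d$ and a number $t\ge\|d\|$. It changes the residual by approximately $d$.

**Procedure** $\mathrm{Move}(x,d,t)$.

*Step 1.* If $t\le t_0$, compute a Newton point $x^+$ for $(x,d)$, evaluate at $\Pi(x^+)$, and return $x^+$.

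*Step 2.* Let $x':=\mathrm{Move}(x,d/2,t/2)$ and $\hat x:=2x'-x$. Evaluate at $\Pi(\hat x)$, and put $r:=E(x)+d-E(\hat x)$.

*Step 3.* If $\|r\|\le t/8$, return $\mathrm{Move}(\hat x,r,t/8)$.

*Step 4.* Otherwise return $\mathrm{Move}(x',d/2,t/2)$.

**Algorithm 1.**

*Step 0.* Evaluate at $\Pi(x^0)$ and set $k:=0$.

*Step 1.* Stop if $E(x^k)=0$.

*Step 2.* Set $x^{k+1}:=\mathrm{Move}(x^k,-E(x^k),\|E(x^k)\|)$, increase $k$ by one, and return to Step 1.

*Remark 3.* The algorithm evaluates $F$ only on $X$. It uses the ratio $\Lambda/\nu^2$, but neither $L$ nor $\kappa$. For $X=\Re^n$ it solves at most one linear system per evaluation.

**Lemma 3.** *Under Assumption 1 the procedure terminates, and its output $x^+$ satisfies*

$$\|E(x^+)-E(x)-d\|\le\eta t. \tag{11}$$

*Proof.* Each recursive call reduces $t$ by a factor of at least two, so we may use induction on the depth of the recursion. In Step 1, Lemma 1 bounds the error by $2\Lambda t^2/\nu^2\le\eta t$. In Step 3 the error is at most $\eta t/8$. In Step 4 it is the sum of two errors of norm at most $\eta t/2$. □

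**Proposition 5.** *Suppose that Assumption 1 holds with $L/\nu\le\kappa$, and let*

$$\theta:=1-\frac1{5120\kappa^2}.$$

*If $t\ge t_0/8$, then $\mathrm{Move}(x,d,t)$ uses at most $20(t/t_0)^\theta$ evaluations.*

*Proof.* Every call makes one evaluation of its own, and either no recursive call or two. If $\ell$ calls end in Step 1, the total number of evaluations is therefore $2\ell-1$.

To a call with input $x$ and output $x^+$ attach

$$v:=\frac{L(x^+-x)}{t},\qquad W(v):=10-\frac{\|v\|^2}{2\kappa^2}.$$

By (11) and Assumption 1(i), $\|v\|\le(1+\eta)\kappa\le2\kappa$. Hence $8\le W(v)\le10$. We prove by induction that

$$\ell\le W(v)\,(t/t_0)^\theta. \tag{12}$$

All recursive calls have third argument at least $t_0/8$, so the induction hypothesis applies to them.

If the call ends in Step 1, then $\ell=1$ and $(t/t_0)^\theta\ge1/8$, so (12) holds.

If it ends in Step 3, then, since $\theta>0.999$,

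$$\ell\le10\,(2^{-\theta}+8^{-\theta})(t/t_0)^\theta\le8\,(t/t_0)^\theta .$$

Suppose that it ends in Step 4. Let $v_1$ and $v_2$ be the vectors attached to its two recursive calls. Then

$$v=\frac{v_1+v_2}{2},\qquad x^+-\hat x=\frac{t}{2L}(v_2-v_1).$$

The test in Step 3 failed, so $\|r\|>2\eta t$. Together with (11) this gives

$$L\|x^+-\hat x\|\ge\|E(x^+)-E(\hat x)\|>\eta t .$$

Hence $\|v_2-v_1\|>2\eta$. Put $\varepsilon:=1-\theta=\eta^2/(20\kappa^2)$. By the parallelogram law,

$$\frac{W(v_1)+W(v_2)}{2}\le W(v)-\frac{\eta^2}{2\kappa^2}=W(v)-10\varepsilon\le(1-\varepsilon)W(v).$$

Therefore

$$\ell\le\big(W(v_1)+W(v_2)\big)2^{-\theta}(t/t_0)^\theta\le2^{\varepsilon}(1-\varepsilon)\,W(v)\,(t/t_0)^\theta\le W(v)\,(t/t_0)^\theta .$$

This proves (12), and the proposition follows. □

**Theorem 2.** *Suppose that Assumption 1 holds with $L/\nu\le\kappa$ and $h(x^0)\le h$, where $h\ge1$. Let $\theta$ be as in Proposition 5. Then Algorithm 1 either stops at the zero of $E$ or converges to it Q-quadratically. Moreover:*

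*(i) the point $x^1$ satisfies (3) and is found with at most $1+640h^\theta$ evaluations;*

*(ii) for $\epsilon\in(0,\frac12]$, a point with $h(x^k)\le\epsilon$ is found with at most $1+700h^\theta+\log_2\log_2(1/\epsilon)$ evaluations.*

*Proof.* Write $h_k=h(x^k)$. Lemma 3 gives $h_{k+1}\le h_k/16$. In iteration $k$ we have $t/t_0=32h_k$.

If $h_k>1/32$, the iteration costs at most $640h_k^\theta$ evaluations by Proposition 5. These costs sum to at most $640h^\theta/(1-16^{-\theta})\le700h^\theta$.

If $h_k\le1/32$, the iteration is one full Newton step and costs one evaluation. Lemma 1 then gives $2h_{k+1}\le(2h_k)^2$. This proves (i) and (ii). By Assumption 1(i), $h_k$ is within constant factors of the distance from $x^k$ to the zero of $E$, so the convergence is Q-quadratic. □

## 7. Evaluation complexity

**Theorem 3.** *There is an absolute constant $C$ such that, for all $h\ge3$ and $\kappa\ge400$,*

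$$\frac{h^{\,1-8\kappa^{-1/3}}}{C\kappa^{3}}\;\le\;T(h,\kappa)\;\le\;641\,h^{\,1-1/(5120\kappa^2)} .$$

*If in addition $\kappa\ge400\log^3h$, then*

$$\frac{h}{C\log^9h}\;\le\;T(h,\kappa)\;\le\;4h+2 .$$

*Proof.* The upper bounds are Theorem 2(i) and Proposition 1.

By Theorem 1, $T(h,\kappa)$ is at least the number (9) whenever $400\alpha^{-3}\le\kappa$ and $h\ge C_0\alpha^{-17/2}$. If the second condition fails, (9) is less than one. The bound then holds trivially, since even $F(x)=x-v$ with an unknown unit vector $v$ needs one evaluation.

For the first lower bound take $\alpha=(400/\kappa)^{1/3}$. Then $\alpha\le8\kappa^{-1/3}$ and $\alpha^{17/2}\ge\kappa^{-3}$. For the second take $\alpha=1/\log h$, so that $h^{1-\alpha}=h/e$. □

**Corollary 1.** *Let $h$ be sufficiently large and $n\ge C_0h^2\log(2h)$. Let $X$ be $\Re^n$, $\Re^n_+$, or a box with nonempty interior, and let $x^0\in\operatorname{int}X$. Consider any smoothing Newton method that obtains its information about $F$ by evaluations, with any smoothing function, updating rule and line search. Then there is a problem satisfying Assumption 1, with $L/\nu\le400\log^3h$ and $h(x^0)\le h$, on which the method needs $\Omega(h/\log^9h)$ evaluations to achieve (3).*

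*Proof.* Apply Theorem 1 with $\alpha=1/\log h$. □

By Remark 1, when $X=\Re^n$ the algorithm of [14] is thus within a polylogarithmic factor of optimal among all methods, for the class defined by Assumption 1 and a bound on $h$.

## 8. Conclusions

In high dimension, the worst-case cost of the global phase under Assumption 1 is the Kantorovich number $h$, up to logarithmic factors. Damped Newton steps attain this cost, and randomization and higher derivatives do not reduce it by more than such factors. A bounded condition number lowers the exponent of $h$ below one, but only by an amount that tends to zero as $\kappa$ grows.

Several questions are not settled here. The logarithmic gap in Theorem 3 remains, as does the gap between $\kappa^{-1/3}$ and $\kappa^{-2}$ in the exponent. Our lower bound needs a dimension polynomial in $h$, so it does not exclude a bound polynomial in $n$, $\kappa$ and $\log h$. Finally, the hard maps are not claimed to be $P$-functions. Theorem 2 applies to Lipschitz uniform $P$-functions with Lipschitz Jacobian on a box, but the optimal exponent for that smaller class may be lower.

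## Appendix A

*Proof of Proposition 3.* Fix a unit vector $\xi$. Dots denote derivatives at $s=0$ along the line $x+s\xi$. Put $e_k:=\xi_k^2+\dot b_k^2$. By Proposition 2(ii),

$$\sum_{k=1}^me_k\le1+K^2\le2K^2 .$$

Fix $k$, and write $(a,b)=(x_k,b_k)$. Let $\mu'$ be the derivative of $\mu=\log M$ at $(a,b)$ in the direction $(\xi_k,\dot b_k)$. Let $\mu'',U'',S''$ be the Hessian forms of $\mu,U,S$ at $(a,b)$, evaluated at this direction. Since $|\omega'|\le1$, $|\omega''|\le C$ and $N\ge1$,

$$|\mu'|\le\frac{\sqrt{2e_k}}{N},\qquad|\mu''|\le\frac{Ce_k}{N}.$$

Moreover,

$$\frac{2U''}{M}=2(\xi_k+\dot b_k)\mu'+(a+b)(\mu'^2+\mu''),\qquad2MS''=-2(\xi_k-\dot b_k)\mu'+(a-b)(\mu'^2-\mu'').$$

As $|a\pm b|\le N$, both quantities are at most $Ce_k$ in absolute value.

Define $(p_k,q_k)$ by the linear system

$$A_1p_k+A_2q_k=\frac{2U''}{M},\qquad B_1p_k-B_2q_k=2MS''. \tag{A.1}$$

Its determinant has absolute value $A_1B_2+A_2B_1$. We have

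$$A_1+B_1+A_2+B_2=4+2b\mu_a+2a\mu_b\ge2,$$

and each of the four coefficients is at least $\alpha$. Hence

$$A_1B_2+A_2B_1\ge\alpha\max\{A_1+B_1,\,A_2+B_2\}\ge\alpha .$$

It follows that $|p_k|,|q_k|\le Ce_k/\alpha$, and so $\|p\|,\|q\|\le CK^2/\alpha$.

By (8), the system (A.1) says that $U''=U_ap_k+U_bq_k$ and $S''=S_ap_k+S_bq_k$. Since $\ddot x_k=0$, the chain rule gives

$$\ddot U=U_ap_k+U_b(\ddot b_k+q_k),\qquad\ddot S=S_ap_k+S_b(\ddot b_k+q_k).$$

Now $\ddot c_k=\ddot U-\ddot S$ and $\ddot c_{k-1}=\ddot U+\ddot S$. Therefore

$$(\ddot c_{k-1},\,\ddot b_k+q_k)=\Gamma'(c_k,x_k)\,(\ddot c_k,\,p_k).$$

This holds for every $k$, and $\ddot c_m=0$. Thus

$$(\ddot c_0,\,\ddot b+q)=f_m'(x)\,(p,0).$$

Consequently,

$$\|f_m''(x)[\xi,\xi]\|\le K\|p\|+\|q\|\le CK^3/\alpha\le C\alpha^{-11/2}.$$

Polarization completes the proof. □

*Proof of Proposition 4.* Write $g=g_k$ and $\Phi=\Phi_k$. Since $g$ preserves the norm, so does $\Phi$. The function $\lambda$ depends only on the norm, so

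$$\Phi^{-1}(w)=\frac{g^{-1}(\lambda(w)w)}{\lambda(w)} .$$

If $\|x\|\ge36R^2$, then $\|z(x)\|\le9R^2/\|x\|\le\frac14$. Proposition 2(iii), with the truncation index equal to zero, gives $g(z(x))=z(x)$. Hence $\Phi(x)=x$.

For $\|x\|<2R$ we have $\Phi=g$, and the derivative bounds are inherited from $g$. Let $r:=\|x\|\ge2R$, and differentiate along $x+s\xi$ with $\|\xi\|=1$. The properties of $\chi$ give $|\dot\lambda|\le2\lambda/r$ and $|\ddot\lambda|\le C\lambda/r^2$. Since $\|g(z)\|=\lambda r$,

$$\|\dot\Phi\|=\Big\|g'(z)\xi+\frac{\dot\lambda}{\lambda}\Big(g'(z)x-\frac{g(z)}{\lambda}\Big)\Big\|\le K+2(K+1)\le5K .$$

The same argument applies to $\Phi^{-1}$.

Finally, $\|\dot z\|\le3\lambda$ and $\|\ddot z\|\le C\lambda/r$, and

$$\ddot\Phi=\frac{g''(z)[\dot z,\dot z]+g'(z)\ddot z}{\lambda}-\frac{2\dot\lambda}{\lambda^2}\,g'(z)\dot z+\Big(\frac{2\dot\lambda^2}{\lambda^3}-\frac{\ddot\lambda}{\lambda^2}\Big)g(z).$$

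Therefore

$$\|\ddot\Phi\|\le9\lambda\|g''(z)\|+\frac{CK}{r}\le C\alpha^{-11/2},$$

and polarization gives the bound on $\Phi''$. □

## References

1. Allgower, E.L., Georg, K. (1990): Numerical Continuation Methods: An Introduction. Springer, Berlin
2. Arjevani, Y., Shamir, O., Shiff, R. (2019): Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360
3. Ball, K. (1997): An elementary introduction to modern convex geometry. In: Flavors of Geometry, Levy, S., ed., Cambridge University Press, pp. 1–58
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020): Lower bounds for finding stationary points I. Math. Program. **184**, 71–120
5. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J. (2026): Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376
6. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A. (1989): Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416
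7. Jones, P.W. (1990): Rectifiable sets and the traveling salesman problem. Invent. Math. **102**, 1–15
8. Monteiro, R.D.C., Svaiter, B.F. (2012): Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. **22**, 914–935
9. Nachtigal, N.M., Reddy, S.C., Trefethen, L.N. (1992): How fast are nonsymmetric matrix iterations? SIAM J. Matrix Anal. Appl. **13**, 778–795
10. Nemirovsky, A.S., Yudin, D.B. (1983): Problem Complexity and Method Efficiency in Optimization. Wiley, New York
11. Nesterov, Yu. (2007): Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**, 469–483
12. Ostroukhov, P., Kamalov, R., Dvurechensky, P., Gasnikov, A. (2020): Tensor methods for strongly convex strongly concave saddle point problems and strongly monotone variational inequalities. arXiv:2012.15595
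13. Polyak, B., Tremba, A. (2020): New versions of Newton method: step-size choice, convergence domain and under-determined equations. Optim. Methods Softw. **35**, 1272–1303
14. Qi, L., Sun, D., Zhou, G. (2000): A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35
15. Ralph, D. (1994): Global convergence of damped Newton's method for nonsmooth equations via the path search. Math. Oper. Res. **19**, 352–389
16. Robinson, S.M. (1992): Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714
17. Robinson, S.M. (1994): Newton's method for a class of nonsmooth functions. Set-Valued Anal. **2**, 291–305
18. Willems, J.C. (1972): Dissipative dynamical systems, part I: General theory. Arch. Rational Mech. Anal. **45**, 321–351
19. Yue, P., Fang, C., Lin, Z. (2023): On the lower bound of minimizing Polyak–Łojasiewicz functions. In: Proceedings of the 36th Conference on Learning Theory, PMLR **195**
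20. Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z. (2026): Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462
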